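# Summation with Polynomial Error from O(log log nd) Random Bits, for Bounded Differential Privacy with Constant ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonne, Su, and Vadhan showed that privately releasing the sum of $n$ vectors in $\{0,1\}^d$ requires $\log_2 d-O(1)$ random bits when the privacy parameter $\varepsilon$ and the failure probability are below $1/d$. They asked whether fewer bits suffice when these parameters are constant. We show that exponentially fewer suffice for databases of polynomial size. In the setting of their lower bound (bounded differential privacy, where $n$ is public), and for every $\varepsilon\le 1$, we give a pure $\varepsilon$-differentially private mechanism that uses
$$O(\log\log(nd)+\log(1/\varepsilon))$$
random bits in expectation and has error $O(d^4\log d/\varepsilon)$ with high probability. The mechanism is not computationally efficient.

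We also extend the $\Omega(\log d)$ lower bound to all $\varepsilon\le 1/\sqrt{d\log d}$ and to constant failure probability. Hence, for large $d$, constant failure probability, and $\varepsilon\le 1/\log(nd)$, the randomness complexity is $\Theta(\log\min\{d,1/\varepsilon\})$ at every error level between ours and $n/2$.

The upper bound rests on a geometric theorem. The sum can be rounded deterministically, with error $O(rd^3)$, so that each Hamming ball of databases of radius $r$ produces only $\operatorname{poly}(r,\log nd)$ values.

## 1 Introduction

A differentially private (DP) algorithm [DMNS06] must toss coins, and in large deployments supplying those coins is a real cost [GL20]. Canonne, Su, and Vadhan [CSV25] proposed to treat them as a complexity measure, with *summation* as the test problem. A database $x$ has rows $x_1,\dots,x_n\in\{0,1\}^d$, and a mechanism $M$ is $(\alpha,\beta)$-*accurate* if $M(x)$ is within $\ell_\infty$ distance $\alpha$ of $\mathrm{sum}(x)=\sum_i x_i$, except with probability $\beta$. We write $R(M)$ and $R_0(M)$ for the expected and the maximum number of random bits used on a worst-case database.

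They proved that $R(M)\le\log_2 d+O(1)$ is achievable with error $\tilde O(d^2)/\varepsilon$. They also proved that $\log_2d-O(1)$ bits are necessary for nontrivial accuracy when $\varepsilon,\beta<1/d$. Ghentiyala [Ghe25] gave an efficient mechanism, and Ghentiyala, Kamath, Kumar, and Manurangsi [GKKM26] reached the optimal error $O(d/\varepsilon)$ with $O(\log d)$ bits. So $\log d$ has remained the benchmark, although its necessity was known only for very small $\varepsilon$. Both [CSV25] and [GKKM26] leave the following question open.

> Does private summation need $\Omega(\log d)$ random bits when $\varepsilon$ is a constant?

**Our results.** The answer is no. We work throughout with *bounded* DP, the setting of the lower bound in [CSV25]: $n$ is public, and two databases are adjacent if they differ in one row. We assume $n,d\ge2$, and $\log$ is to base 2.

**Theorem 1.1.** *For every $\varepsilon\in(0,1]$ there is an $\varepsilon$-DP mechanism $M\colon(\{0,1\}^d)^n\to\mathbb R^d$ (in the bounded DP setting) with*
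$$R(M)=O(\log\log(nd)+\log(1/\varepsilon))$$
*that, for every $\beta\in(0,1]$, is $(\alpha,\beta)$-accurate for summation with*
$$\alpha=O\!\left(\frac{d^4\log d+d\log(1/\beta)}{\varepsilon}\right).$$

For constant $\varepsilon$ and any $n\le 2^{\operatorname{polylog} d}$, this is $O(\log\log d)$ bits. The error does not depend on $n$, and it is $o(n)$ already for $n=d^5$.

The same construction applies to maximum randomness complexity, where [CSV25] prove an upper bound of $\log(1/\delta)+\log d+O(1)$ and a lower bound of $\min\{d,\log(1/\delta)\}$.

**Theorem 1.2.** *For every $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$ there is an $(\varepsilon,\delta)$-DP mechanism $M\colon(\{0,1\}^d)^n\to\mathbb R^d$ (in the bounded DP setting) with*
$$R_0(M)\le\log(1/\delta)+O(\log\log(nd/\delta)+\log(1/\varepsilon))$$
*that is $(\alpha,0)$-accurate for summation with $\alpha=O\big(\frac{d^3}{\varepsilon}\log\frac{\log(nd)}{\varepsilon\delta}\big)$.*

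The dependence on $\varepsilon$ in Theorem 1.1 is necessary.

**Theorem 1.3.** *Let $M\colon(\{0,1\}^d)^n\to\mathbb R^d$ be $(\varepsilon,\delta)$-DP (in the bounded DP setting) and $(\alpha,\beta)$-accurate for summation, where $\varepsilon\in(0,1]$, $\delta\le1/(4d^2)$, $\alpha<n/2$, and $\beta<1$. Then*
$$R(M)\ge(1-\beta)\log\min\left\{d,\ \frac1{\varepsilon^2\log(2/\varepsilon)}\right\}-O(1).$$

Combining Theorems 1.1 and 1.3, and using [CSV25, Corollary 3.2] for the upper bound when $\varepsilon<1/d$, gives a tight answer for all but the largest values of $\varepsilon$.

**Corollary 1.4.** *For each fixed $\beta\in(0,1)$ there is a constant $C$ with the following property. If $d\ge C$, $0<\varepsilon\le1/\log(nd)$, and $Cd^4\log d/\varepsilon\le\alpha<n/2$, then the least value of $R(M)$ over $(\alpha,\beta)$-accurate, $\varepsilon$-DP mechanisms for summation (in the bounded DP setting) is $\Theta(\log\min\{d,1/\varepsilon\})$.*

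**Connection to geometry.** The mechanisms of [CSV25, Ghe25, GKKM26] see the database only through its sum, and they round points of $\mathbb R^d$. Every partition of $\mathbb R^d$ into uniformly bounded cells has arbitrarily small balls that meet $d+1$ cells. For this reason, pure DP mechanisms of that kind need $\Omega(\log d)$ bits even for constant $\varepsilon$ (Remark 6.2). We partition the space of *databases* instead.

**Theorem 1.5.** *There is a constant $C\ge1$ such that for all $n,d\ge2$ and every integer $r\ge1$ there is a function $f\colon(\{0,1\}^d)^n\to\mathbb R^d$ with two properties:*

1. *$\|f(x)-\mathrm{sum}(x)\|_\infty\le Crd^3$ for every $x$.*
2. *$f$ takes at most $(r\log(nd))^C$ values on each Hamming ball of radius $r$.*

Changing one row can move the sum to any of the $2^d$ vertices of a unit cube. The function $f$ escapes the topological obstruction by rounding databases with the same sum in different ways.

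**Related work.** Kalinin and Pagh [KP26] distinguish public from private randomness; we count all random bits. Hopkins and Moran [HM25] relate the randomness of DP algorithms for statistical tasks to global stability when $\varepsilon\lesssim1/\sqrt{n\log n}$. Our lower bound has a similar threshold, with $d$ in place of $n$.

Discrete $\ell_1$ geometry was already known to escape some consequences of Sperner's lemma. Mirzakhani and Vondrák [MV15] give Sperner labelings of a discrete simplex with at most four labels on each cell $\{a+e_i\}_i$. Dranishnikov and Sapir [DS11] study colorings of $\ell_1$ lattices whose monochromatic clusters at a fixed scale are bounded, and we use their notion of coloring. We credit the standard techniques in our proofs where they appear.

**Overview of the proofs.** Theorems 1.1 and 1.2 follow from Theorem 1.5 by the exponential mechanism. The main tool for Theorem 1.5 is a coloring lemma (Lemma 4.1). It concerns an arbitrary graph with two Lipschitz maps, $F$ into $\ell_\infty^d$ and $\pi$ into a Hamming cube. It gives a coloring with polylogarithmically many colors in which every monochromatic component has a small image under $F$ *or* a small image under $\pi$. The degree of the graph plays no role, which matters because ours is exponential in $d$.

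We apply the lemma twice, each time with $F$ a rescaling of the sum. First we place a binary tree over the rows. The map $\pi$ records, for each node, one of $d+1$ shifted grids whose walls are far from that node's partial sum. On a component where $\pi$ is nearly constant, almost all partial sums can be rounded stably. From these roundings we build an integer vector $G$ that tracks the sum, yet changes in only a few coordinates when a row changes. In the second application, $\pi$ encodes $G$. Now both alternatives of the lemma bound the sum.

To prove the lemma, we start with $S=O(d)$ candidate color classes, such that each large ball is contained in most of them. A vertex $x$ tries polylogarithmically many candidates, chosen by locally constant hash functions of $\pi(x)$. Some vertices fail on all their tries. A percolation argument shows that, within a large ball, a connected set of failing vertices explores very little of the cube. This lets us construct a new, *smaller* family of candidates for the failing vertices, and we recurse. The numbers of colors used in successive rounds add up, rather than multiply.

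**Directions for future work.** For constant $\varepsilon$, we do not know whether the number of bits must grow at all. It is also open whether $O(\log\log(nd))$ bits suffice with near-optimal error, in polynomial time, or under insertions and deletions. We have made no attempt to optimize the constants, which are large.

## 2 Preliminaries

### 2.1 Differential Privacy

We write $\operatorname{dist}$ for Hamming distance, both between databases (counting rows) and between bit strings. A mechanism $M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$$
for every event $E$ whenever $\operatorname{dist}(x,x')\le1$. It is $\varepsilon$-DP if this holds with $\delta=0$.

We use post-processing, basic composition, and the following standard facts (see [DR14]).

- *Laplace mechanism.* Releasing $\mathrm{sum}(x)+\eta$ with $\eta\sim\mathrm{Lap}(d/\varepsilon)^d$ is $\varepsilon$-DP. A variable $\xi\sim\mathrm{Lap}(b)$ has $\mathbb E|\xi|=b$ and $\Pr[|\xi|\ge t]=e^{-t/b}$.
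- *Exponential mechanism* [MT07]. If each score $q_a(x)$ changes by at most 1 between adjacent databases, then choosing $a$ with probability proportional to $e^{\varepsilon q_a(x)/2}$ is $\varepsilon$-DP.
- *Group privacy.* If $M$ is $(\varepsilon,\delta)$-DP and $\operatorname{dist}(x,x')\le h$, then $\Pr[M(x)\in E]\ge e^{-\varepsilon h}\Pr[M(x')\in E]-h\delta$.

### 2.2 Randomness Complexity

Mechanisms read independent fair bits, and their computation is otherwise unrestricted. Let $H(M)=\max_xH(M(x))$, where $H$ is Shannon entropy.

**Lemma 2.1** ([KY76]; see [CSV25, Lemma 2.10]). *Every mechanism satisfies $R(M)\ge H(M)$. Conversely, if the output distributions of $M$ are discrete, then some mechanism $M'$ with the same output distributions has $R(M')\le H(M)+2$.*

### 2.3 Shifted Grids

We use the familiar device of shifting a grid along its diagonal, as in [HK18, Ghe25]. Given $\Delta>0$, put $c=2\Delta(d+1)$. For $a\in\{0,\dots,d\}$ and $y\in\mathbb R^d$, define the *cell* and the *margin* of $y$ by
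$$\operatorname{cell}_a(y)=\left(\left\lfloor\frac{y_j-2a\Delta}{c}\right\rfloor\right)_{j\in[d]},\qquad \operatorname{mar}_a(y)=\min_{j\in[d]}\ \min_{z\in 2a\Delta+c\mathbb Z}|y_j-z|.$$

**Lemma 2.2.** *For all $y,y'\in\mathbb R^d$:*

1. *Some shift $a$ has $\operatorname{mar}_a(y)\ge\Delta$.*
2. *$|\operatorname{mar}_a(y)-\operatorname{mar}_a(y')|\le\|y-y'\|_\infty$. If $\|y-y'\|_\infty<\operatorname{mar}_a(y)$, then $\operatorname{cell}_a(y')=\operatorname{cell}_a(y)$.*
3. *Every entry of $y/c-\operatorname{cell}_a(y)$ lies in $[0,2)$.*

*Proof.* The sets $2a\Delta+c\mathbb Z$ partition $2\Delta\mathbb Z$. So each of the $d$ coordinates rules out at most one of the $d+1$ shifts, which gives Item 1. The other items follow from the definitions. $\square$

## 3 Upper bounds for summation

Here we derive the two mechanisms from Theorem 1.5. Both score an outcome by the distance to the nearest database that produces it. This is the inverse-sensitivity score (see [AD20]); an analogous score for cells of $\mathbb R^d$ is used in [GKKM26]. For a given $r$, let $f$ be the function of Theorem 1.5, and write
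$$\rho=Crd^3,\qquad k=(r\log(nd))^C.$$

*Proof of Theorem 1.1.* Take $r=\lceil(4/\varepsilon)\ln(2d(d+1))\rceil$, and use the grids with $\Delta=2(\rho+r)$. Let $a(x)$ be the least shift $a$ with $\operatorname{mar}_a(f(x))\ge\Delta$. Define
$$q_a(x)=\max\big\{0,\ r-\operatorname{dist}(x,\{x':a(x')=a\})\big\},$$
where the distance to the empty set is infinite.

> **Mechanism $M(x)$:**
> 1. Choose $a\in\{0,\dots,d\}$ with probability proportional to $e^{\varepsilon q_a(x)/4}$.
> 2. Draw $\eta\sim\mathrm{Lap}(2d/\varepsilon)^d$, and output $c\cdot\operatorname{cell}_a(\mathrm{sum}(x)+\eta)$.

Each step is $(\varepsilon/2)$-DP, so $M$ is $\varepsilon$-DP. By Lemma 2.2, the error is at most $2c+\|\eta\|_\infty$. We have $c=O(d^4\log d/\varepsilon)$, and $\|\eta\|_\infty\le(2d/\varepsilon)\ln(d/\beta)$ except with probability $\beta$. This proves the accuracy claim.

To bound the entropy, fix $x$ and let $A=\{a:q_a(x)>0\}$. Then $|A|\le k$. Since $q_{a(x)}(x)=r$,
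$$\Pr[a\notin A]\le(d+1)e^{-\varepsilon r/4}\le\frac1{2d}.$$
If $a\in A$, then $a=a(x')$ for some $x'$ within distance $r$ of $x$. Thus $\|f(x')-\mathrm{sum}(x)\|_\infty\le\rho+r$, and so $\operatorname{mar}_a(\mathrm{sum}(x))\ge\Delta/2$. Moreover, since $\Delta\ge2rd^3$,
$$\Pr[\|\eta\|_\infty\ge\Delta/2]\le d\,e^{-\varepsilon\Delta/(4d)}\le\frac1{2d}.$$
Let $E$ be the event that $a\in A$ and $\|\eta\|_\infty<\Delta/2$. It has probability at least $1-1/d$. On $E$, the output is $c\cdot\operatorname{cell}_a(\mathrm{sum}(x))$, which is one of at most $k$ values.

Now describe the output by a prefix-free code. One bit says whether $E$ holds. If it does, $\lceil\log k\rceil$ more bits identify the output. If it does not, we write each integer
$$o_j=\operatorname{cell}_a(\mathrm{sum}(x)+\eta)_j-\lfloor\mathrm{sum}(x)_j/c\rfloor$$
in signed unary, using $|o_j|+2\le|\eta_j|/c+4$ bits. Entropy is at most expected code length, so
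$$H(M(x))\le1+\lceil\log k\rceil+\frac1d\cdot4d+\frac{2d^2}{\varepsilon c}\le\log k+7.$$
Finally, $\log k=O(\log\log(nd)+\log(1/\varepsilon))$, and Lemma 2.1 completes the proof. $\square$

*Proof of Theorem 1.2.* Take $r=\big\lceil\frac{C'}{\varepsilon}\log\frac{\log(nd)}{\varepsilon\delta}\big\rceil$ and $\zeta=\delta/6$. For a large enough constant $C'$, we have $k\le\zeta(e^{\varepsilon r/2}-1)$. For $y$ in the image of $f$, let
$$q_y(x)=\max\{0,\ r-\operatorname{dist}(x,f^{-1}(y))\},\qquad w_x(y)=e^{\varepsilon q_y(x)/2}-1.$$
Put $Z_x=\sum_yw_x(y)\ge k/\zeta$ and $P_x=w_x/Z_x$. The distribution $P_x$ is supported on at most $k$ points, all within $\rho+r$ of $\mathrm{sum}(x)$.

Let $x,x'$ be adjacent. Then $w_x(y)\le e^{\varepsilon/2}w_{x'}(y)+1$. Summing over the support of $w_x$ gives $w_x(E)\le e^{\varepsilon/2}w_{x'}(E)+k$ for every set $E$. By symmetry, $Z_{x'}\le(e^{\varepsilon/2}+\zeta)Z_x$. Therefore
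$$P_x(E)\le e^{\varepsilon/2}(e^{\varepsilon/2}+\zeta)P_{x'}(E)+\zeta\le e^\varepsilon P_{x'}(E)+\delta/2.$$

Let $b=\lceil\log(8k/\delta)\rceil$. Round the probabilities in $P_x$ down to multiples of $2^{-b}$, and give the leftover mass to $f(x)$. This moves $P_x$ by at most $\delta/8$ in total variation, so the additive privacy term grows by at most $(1+e)\delta/8<\delta/2$. The resulting mechanism is $(\varepsilon,\delta)$-DP, uses $b$ random bits, and always has error at most $\rho+r$. Substituting the value of $r$ gives the stated bounds. $\square$

## 4 Rounding databases

We prove Theorem 1.5 from the following lemma, whose proof is deferred to Section 5. Diameters are measured in $\ell_\infty$ for subsets of $\mathbb R^d$, and in Hamming distance for sets of bit strings.

**Lemma 4.1** (Coloring lemma). *There is a constant $C_0$ with the following property. Let $\Gamma$ be a finite graph with vertex set $V$, and let $F\colon V\to\mathbb R^d$ and $\pi\colon V\to\{0,1\}^N$. Let $L\ge\max\{C_0,\ \log N+3,\ \log d+7\}$ be a power of two. Suppose that every edge $xx'$ satisfies*
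$$\|F(x)-F(x')\|_\infty\le1\qquad\text{and}\qquad\operatorname{dist}(\pi(x),\pi(x'))\le L.$$
*Then $V$ can be colored with $L^{315}$ colors so that every connected monochromatic set $A$ satisfies*
$$\operatorname{diam}F(A)\le2^{16}d^2\qquad\text{or}\qquad\operatorname{diam}\pi(A)\le d.\tag{1}$$

*Proof of Theorem 1.5.* Put $s=2r$. Let $\Gamma$ join two databases when their distance is at most $s$, and let $F=\mathrm{sum}/s$. We use the grids of Section 2.3 with $\Delta=2sd$, so that $c=4sd(d+1)$.

Pad the database with zero rows, and place its rows at the leaves of a complete binary tree of depth $\ell=\lceil\log n\rceil$. For a node $v$, let $\mathrm{sum}_v(x)$ be the sum of the rows below $v$.

*The first coloring.* Let $a_v(x)$ be the least shift $a$ with $\operatorname{mar}_a(\mathrm{sum}_v(x))\ge\Delta$. Let $\pi(x)$ be the indicator vector of the set of pairs $(v,a_v(x))$. It has at most $4n(d+1)$ coordinates, and at most $2s(\ell+1)$ of them change along an edge. Apply Lemma 4.1 with $L=O(r\log(nd))$.

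Consider a monochromatic component $Y$. If the first alternative of (1) holds, then $\mathrm{sum}(Y)$ has diameter $O(rd^2)$, and we leave $Y$ as it is. Otherwise $\operatorname{diam}\pi(Y)\le d$, and we subdivide $Y$ as follows.

*An integer vector that tracks the sum.* Fix $x^*\in Y$ and let $a_v=a_v(x^*)$. For $x\in Y$, define
$$y_v(x)=\operatorname{cell}_{a_v}(\mathrm{sum}_v(x)),\qquad\mu_v(x)=\operatorname{mar}_{a_v}(\mathrm{sum}_v(x)).$$
Since $\operatorname{dist}(\pi(x),\pi(x^*))\le d$, at most $d$ nodes have $\mu_v(x)<\Delta$. For an internal node $v$ with children $v',v''$, let
$$e_v=y_v-y_{v'}-y_{v''},\qquad b_v=\min\left\{d,\ \left\lfloor\frac{\min\{\mu_v,\mu_{v'},\mu_{v''}\}}{2s}\right\rfloor\right\}.$$
Partial sums are additive, so Lemma 2.2(3) shows that the entries of $e_v$ are integers of absolute value at most 3. Let $\bar e_v(x)$ be obtained from $e_v(x)$ by keeping the first $b_v(x)$ coordinates and setting the others to zero. Define
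$$G(x)=\sum_{v\text{ internal}}\bar e_v(x)\in\mathbb Z^d.$$

We claim that adjacent $x,x'\in Y$ satisfy
$$\|G(x)-G(x')\|_1\le3s\ell.\tag{2}$$
Only internal nodes above a changed row can contribute, and there are at most $s\ell$ of them. At such a node, the three partial sums move by at most $s$, so $|b_v(x)-b_v(x')|\le1$. If both values of $b_v$ are zero, then both terms vanish. Otherwise, at one of $x,x'$ all three margins are at least $2s$. Then $e_v(x)=e_v(x')$ by Lemma 2.2(2), so $\bar e_v$ changes in at most one coordinate, by at most 3. This proves (2).

Next, the untruncated sum telescopes:
$$\sum_{v\text{ internal}}e_v(x)=y_{\rm root}(x)-z,\qquad z=\sum_{v\text{ leaf}}y_v(x).$$
The vector $z$ does not depend on $x\in Y$. Indeed, at a leaf $v$, all entries of $y_v(x)$ equal $0$ if $a_v=0$, and equal $-1$ otherwise. At most $2d$ internal nodes have $b_v(x)<d$, so $\|G(x)-y_{\rm root}(x)+z\|_\infty\le6d$. With Lemma 2.2(3), this gives, for all $x,x'\in Y$,
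$$\|\mathrm{sum}(x)-\mathrm{sum}(x')\|_\infty\le c\,\big(\|G(x)-G(x')\|_\infty+12d+2\big).\tag{3}$$

*The second coloring.* The entries of $G$ lie in $[-6n,6n]$. Writing them in unary gives a map $\pi'\colon Y\to\{0,1\}^{12nd}$ with $\operatorname{dist}(\pi'(x),\pi'(x'))=\|G(x)-G(x')\|_1$. By (2), Lemma 4.1 applies to the induced graph $\Gamma[Y]$ with $F$ and $\pi'$, again with $L=O(r\log(nd))$.

On each resulting component, the sum has diameter $O(rd^3)$. Under the first alternative of (1), the diameter is at most $2^{16}sd^2$. Under the second, it is at most $c(13d+2)$, by (3).

*The rounding.* Color each database by its pair of colors, using a fixed second color on components that were not subdivided. This uses $O(r\log(nd))^{630}$ colors. Choose one database in each monochromatic component, and let $f(x)$ be the sum of the database chosen in the component of $x$. The error is $O(rd^3)$. A Hamming ball of radius $r$ is a clique of $\Gamma$, so it meets at most one component of each color. $\square$

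## 5 Proof of the coloring lemma

A subset of $\{0,1\}^m$ is *$\lambda$-connected* if any two of its points are joined by a sequence within the set whose steps have length at most $\lambda$. A ball of integer radius $D$ has at most $(m+1)^D$ points. A $\lambda$-connected set covered by $J$ balls of radius $D\ge\lambda$ has diameter at most $J(2D+\lambda)\le3JD$.

### 5.1 Locally constant hashing

Our hash functions may return a failure symbol $\bot$. Given $h_1,\dots,h_k\colon\{0,1\}^m\to[S]\cup\{\bot\}$ and $\Lambda\subseteq[S]$, write
$$\operatorname{Only}_h(\Lambda)=\{p:\ h_i(p)\in\Lambda\cup\{\bot\}\text{ for all }i\}.$$
The next lemma makes this set break into small pieces, simultaneously for all sparse $\Lambda$. Counting connected configurations of well-separated points goes back to Beck's algorithmic local lemma [Bec91].

**Lemma 5.1.** *There is a constant $C_1$ with the following property. Let $S$ be a power of two, and let $m,J,\lambda,k$ be integers with*
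$$2\le m\le S,\qquad1\le J\le S,\qquad\lambda\ge\max\{C_1,\log S\},\qquad k\ge2S/J+\lambda^{10}.$$
*Then there are $h_1,\dots,h_k\colon\{0,1\}^m\to[S]\cup\{\bot\}$ such that:*

1. *If $\operatorname{dist}(p,p')\le\lambda$ and neither $h_i(p)$ nor $h_i(p')$ is $\bot$, then $h_i(p)=h_i(p')$.*
2. *For every $\Lambda\subseteq[S]$ with $|\Lambda|\le S/64$, every $\lambda$-connected subset of $\operatorname{Only}_h(\Lambda)$ can be covered by $J$ balls of radius $\lambda^8$.*

*Proof.* Put $t=\log S$, $D=\lambda^8$, $\theta=\lambda^{-6}$, and $\kappa=1/(64\lambda)$. Note that $t\le\lambda$ and $m,J\le2^\lambda$. Identify $[S]$ with $\{\pm1\}^t$.

Let $g_1,\dots,g_t$ be independent centered Gaussian processes on $\{0,1\}^m$, each with covariance
$$\mathbb E[g_a(p)g_a(p')]=e^{-\theta\operatorname{dist}(p,p')}.$$
This is a valid covariance, being a tensor power of a positive definite $2\times2$ matrix. Write $g=(g_1,\dots,g_t)$. Define a random function $h$ by setting $h(p)=\operatorname{sign}g(p)$ if this sign vector is constant on the ball of radius $\lambda$ around $p$, and $h(p)=\bot$ otherwise. Let $h_1,\dots,h_k$ be independent copies of $h$. Item 1 holds by construction.

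Fix $\Lambda$ with $|\Lambda|\le S/64$, and fix points $p_1,\dots,p_J$ at pairwise distances greater than $D$. We claim that
$$\Pr\big[h(p_j)\in\Lambda\cup\{\bot\}\text{ for all }j\big]\le2^{-J}.\tag{4}$$
If $h(p_j)\in\Lambda\cup\{\bot\}$, then $j$ is of at least one of two types.

- *Type I:* $\operatorname{sign}g(p_j)\in\Lambda$, or $|g_a(p_j)|\le\kappa$ for some $a$.
- *Type II:* $|g_a(p')-g_a(p_j)|>\kappa$ for some $a$ and some $p'$ within distance $\lambda$ of $p_j$.

So on the event in (4), some type contains at least $u=\lceil J/2\rceil$ indices.

*Type I.* Let $\zeta=Je^{-\theta D}\le2^\lambda e^{-\lambda^2}$. The covariance matrix of $(g_a(p_j))_{j\le J}$ has unit diagonal and off-diagonal row sums at most $\zeta$. Its eigenvalues therefore lie in $[1-\zeta,1+\zeta]$. Hence the joint density of the $Jt$ variables $g_a(p_j)$ is at most
$$\left(\frac{1+\zeta}{1-\zeta}\right)^{Jt/2}\le1.1$$
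times the density of independent $\mathcal N(0,1+\zeta)$ variables, provided $C_1$ is large. Under the latter law, the indices are of Type I independently, each with probability at most $1/64+t\kappa\le1/32$. So the probability of at least $u$ indices of Type I is at most
$$1.1\cdot2^J\cdot32^{-J/2}\le0.8\cdot2^{-J}.$$

*Type II.* Choose a set $I$ of $u$ indices. For each $j\in I$, choose a coordinate $a_j$, a sign $s_j$, and a point $p'_j$ within distance $\lambda$ of $p_j$. There are at most $2^J(2t(m+1)^\lambda)^u=e^{O(u\lambda^2)}$ such choices. If at least $u$ indices are of Type II, then for one of these choices the centered Gaussian variable
$$Y=\sum_{j\in I}s_j\big(g_{a_j}(p'_j)-g_{a_j}(p_j)\big)$$
exceeds $u\kappa$. Each summand has variance at most $2\theta\lambda$. Two different summands have covariance at most $4e^{-\theta(D-2\lambda)}$ in absolute value. For large $C_1$, it follows that $\operatorname{Var}Y\le3u\theta\lambda$, and so
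$$\Pr[Y>u\kappa]\le\exp\left(-\frac{u\kappa^2}{6\theta\lambda}\right)=\exp\left(-\frac{u\lambda^3}{6\cdot64^2}\right).$$
For large $C_1$, the union bound over all choices is at most $0.2\cdot2^{-J}$. This proves (4).

Now suppose Item 2 fails for some $\Lambda$ and some $\lambda$-connected set $A$. Pick $p_1\in A$. Given $p_1,\dots,p_j$ with $j<J$, the balls of radius $D$ around these points do not cover $A$. Follow a sequence in $A$ with steps of length at most $\lambda$, from $p_1$ to an uncovered point, and let $p_{j+1}$ be its first uncovered point. We obtain $J$ points of $\operatorname{Only}_h(\Lambda)$ at pairwise distances greater than $D$, where each point after the first is within $D+\lambda$ of an earlier one.

The number of choices for $\Lambda$ and such a sequence is at most
$$2^S\cdot2^m\cdot\big(J(m+1)^{D+\lambda}\big)^J\le2^{2S+3J\lambda^9}.$$
By (4), each choice occurs with probability at most $2^{-kJ}\le2^{-2S-J\lambda^{10}}$. So Item 2 holds with positive probability. $\square$

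### 5.2 A sparse sketch

We shorten $\pi$ with a random sparse parity-check matrix, as in the theory of expander codes [SS96]. Here $|z|$ denotes Hamming weight.

**Lemma 5.2.** *Let $N,m\ge1$ and $w=\lceil\log N\rceil+2$. There is an $\mathbb F_2$-linear map $\sigma\colon\{0,1\}^N\to\{0,1\}^m$ such that $|\sigma(z)|\le w|z|$ for all $z$, and $|\sigma(z)|\ge w|z|/2$ whenever $|z|\le m/(256w)$.*

*Proof.* Let each column be the sum of $w$ independent uniformly random unit vectors. The upper bound is immediate.

Fix $z$ of weight $a$, where $1\le a\le m/(256w)$. Reveal the $aw$ unit vectors that sum to $\sigma(z)$, one at a time. Each repeats an earlier one with conditional probability at most $2^{-8}$. So the probability of at least $aw/4$ repeats is at most $2^{aw}2^{-2aw}=2^{-aw}$. With fewer repeats, at least $aw/2$ unit vectors occur exactly once, and then $|\sigma(z)|\ge aw/2$. The union bound $\sum_{a\ge1}N^a2^{-aw}\le\sum_{a\ge1}4^{-a}<1$ finishes the proof. $\square$

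### 5.3 The recursion

Fix $\Gamma,F,\pi,L$ as in Lemma 4.1, with $C_0$ sufficiently large. Call $W\subseteq V$ *admissible* if every connected subset of $W$ satisfies (1). Subsets of admissible sets are admissible, so it suffices to cover $V$ by $L^{315}$ admissible sets.

For $x\in U\subseteq V$, let $B_U(x,t)$ be the ball of radius $t$ around $x$ in the *induced* graph $\Gamma[U]$. In particular, this ball is connected.

**Definition 5.3.** An *$S$-cover* of $U$ is a sequence of admissible sets $W_1,\dots,W_S$ such that, for every $x\in U$, we have $B_U(x,S)\subseteq W_i$ for all but at most $S/64$ indices $i$.

Let $S_0$ be the least power of two that is at least $64d$. Then $S_0\le128d\le2^L$.

**Lemma 5.4.** *$V$ has an $S_0$-cover.*

*Proof.* Write $S=S_0$, and let $I_z=[3Sz,\,3Sz+1]$ for $z\in\mathbb Z$. Let $W_i$ consist of the vertices $x$ for which no coordinate of $F(x)$ lies in an interval $I_z$ with $z\equiv i\pmod S$.

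Along an edge, a coordinate of $F$ cannot jump over a closed interval of length 1. So every connected $A\subseteq W_i$ has $\operatorname{diam}F(A)\le3S^2\le2^{16}d^2$, and $W_i$ is admissible.

On $B_V(x,S)$, each coordinate of $F$ stays in an interval of length $2S$, which meets at most one $I_z$. Hence at most $d\le S/64$ of the sets $W_i$ fail to contain this ball. $\square$

**Lemma 5.5.** *Let $S$ be a power of two with $L^{312}\le S\le S_0$, and suppose $U$ has an $S$-cover. Then one can remove $L^{313}$ admissible sets from $U$ so that the remaining set $U'$ has an $S'$-cover, where $S'=S/L^{139}$.*

*Proof.* Let $W_1,\dots,W_S$ be the given cover, and put $m=S/L^{140}$. Take $\sigma$ from Lemma 5.2, and let $\varphi=\sigma\circ\pi\colon V\to\{0,1\}^m$. Since $w\le L$, the map $\varphi$ moves by at most $L^2$ along an edge. We first note that
$$A\text{ connected and }\operatorname{diam}\varphi(A)\le m/1024\quad\Longrightarrow\quad\operatorname{diam}\pi(A)\le m\le d.\tag{5}$$
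Indeed, otherwise $A$ contains a path from some $x$ along which the distance of $\pi$ from $\pi(x)$ eventually exceeds $m/(256w)$. Let $x'$ be the vertex just before this first happens. Then
$$\frac m{256w}-L<\operatorname{dist}(\pi(x),\pi(x'))\le\frac m{256w}.$$
Lemma 5.2 gives $\operatorname{dist}(\varphi(x),\varphi(x'))>m/512-wL/2\ge m/1024$, a contradiction.

We apply Lemma 5.1 twice on $\{0,1\}^m$, with the following parameters. All entries are positive integers, and both rows satisfy the hypotheses of that lemma.

| Family | Labels | $\lambda$ | Number of functions | Number of balls $J$ | Radius $\lambda^8$ |
|---|---|---|---|---|---|
| $h$ | $[S]$ | $L^2$ | $L^{313}$ | $m/L^{172}$ | $L^{16}$ |
| $h'$ | $[m]$ | $L^{17}$ | $L^{171}$ | $m/L^{137}$ | $L^{136}$ |

*Step 1: the sets to remove.* For $i\le L^{313}$, let
$$X_i=\{x\in U:\ h_i(\varphi(x))\ne\bot\text{ and }x\in W_{h_i(\varphi(x))}\}.$$
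By Lemma 5.1(1), adjacent vertices of $X_i$ have the same label $h_i(\varphi(\cdot))$. So a connected subset of $X_i$ lies in a single set of the cover, and $X_i$ is admissible. Let $U'=U\setminus\bigcup_iX_i$.

*Step 2: balls in $U'$ see few labels of $h'$.* Fix $x\in U'$, and let $\Lambda=\{j:B_U(x,S)\not\subseteq W_j\}$. Then $|\Lambda|\le S/64$. A vertex $x'\in B_{U'}(x,S)$ lies in $B_U(x,S)$ but in no $X_i$. Hence $\varphi(x')\in\operatorname{Only}_h(\Lambda)$. The set $\varphi(B_{U'}(x,S))$ is $L^2$-connected, so by Lemma 5.1(2) it is covered by $m/L^{172}$ balls of radius $L^{16}$.

Each such ball has diameter at most $L^{17}$. So each $h'_i$ takes at most one value other than $\bot$ on it. For integers $0\le t\le S$, define
$$\Lambda_t(x)=\{h'_i(\varphi(x')):\ i\le L^{171},\ x'\in B_{U'}(x,t)\}\setminus\{\bot\}.$$
We have shown that $|\Lambda_t(x)|\le L^{171}\cdot m/L^{172}\le m/64$.

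*Step 3: containers.* Let $K_t(x)$ be the $L^{17}$-connected component of $\varphi(x)$ in $\operatorname{Only}_{h'}(\Lambda_t(x))$. This set contains $\varphi(B_{U'}(x,t))$, and it is determined by $\varphi(x)$ and $\Lambda_t(x)$ alone. By Lemma 5.1(2), it is covered by $m/L^{137}$ balls of radius $L^{136}$. Since $m+1\le2^L$, we get
$$\operatorname{diam}K_t(x)\le3m/L,\qquad\ln|K_t(x)|\le L^{137}.\tag{6}$$

Containers of nearby vertices are nested:
$$x'\in B_{U'}(x,u)\text{ and }t+u\le S\quad\Longrightarrow\quad K_t(x')\subseteq K_{t+u}(x).\tag{7}$$
To see this, note that $\Lambda_t(x')\subseteq\Lambda_{t+u}(x)$. So $K_t(x')$ is an $L^{17}$-connected subset of $\operatorname{Only}_{h'}(\Lambda_{t+u}(x))$. It shares the point $\varphi(x')$ with the component $K_{t+u}(x)$, and is therefore contained in it.

*Step 4: a random admissible set.* We use a random radius and a random order, as in [CKR04, MN07]. Put $T=L^{138}$ and $u=2S'$, so that $2Tu=4S/L\le S$. Let $\omega$ consist of a uniform $\tau\in[T]$ and an independent uniform ordering of $\{0,1\}^m$. Define the *name* of $x\in U'$ to be the first element of $K_{(2\tau-1)u}(x)$ in this ordering. Let $W_\omega$ be the set of vertices of $U'$ that have the same name as all their neighbors in $U'$.

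The set $W_\omega$ is admissible for every $\omega$. Indeed, the vertices of a connected set $A\subseteq W_\omega$ share one name $p$. By (6), $\varphi(A)$ lies within distance $3m/L$ of $p$. So $\operatorname{diam}\varphi(A)\le6m/L\le m/1024$, and (5) applies.

For $x\in U'$, let $E_x$ be the event that the first element of $K_{2\tau u}(x)$ belongs to $K_{2(\tau-1)u}(x)$. By (7), every $x'\in B_{U'}(x,u)$ satisfies
$$K_{2(\tau-1)u}(x)\subseteq K_{(2\tau-1)u}(x')\subseteq K_{2\tau u}(x).$$
So on $E_x$, all vertices of $B_{U'}(x,u)$ have the same name. Since $u\ge S'+1$, this gives $B_{U'}(x,S')\subseteq W_\omega$. Using $y\ge1+\ln y$ and (6),
$$\Pr[E_x]=\frac1T\sum_{\tau=1}^T\frac{|K_{2(\tau-1)u}(x)|}{|K_{2\tau u}(x)|}\ge1-\frac{\ln|K_{2Tu}(x)|}{T}\ge1-\frac1L\ge1-\frac1{128}.$$

*Step 5: few samples suffice.* We finish with a sampling argument like Newman's [New91]. As a set of outcomes $\omega$, the event $E_x$ is determined by the point $\varphi(x)$ and the chain
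$$\Lambda_0(x)\subseteq\Lambda_{2u}(x)\subseteq\dots\subseteq\Lambda_{2Tu}(x)\subseteq[m].$$
So there are at most $2^m(T+2)^m$ distinct events $E_x$, however large $U'$ is.

Draw $S'=Lm$ independent samples $\omega_1,\dots,\omega_{S'}$. By Hoeffding's inequality, the probability that more than $S'/64$ of them fall outside a given $E_x$ is at most $e^{-Lm/8192}$. For large $C_0$,
$$(2L^{138}+4)^m\,e^{-Lm/8192}<1.$$
So some choice of samples works for all $x\in U'$ at once. For that choice, $W_{\omega_1},\dots,W_{\omega_{S'}}$ is an $S'$-cover of $U'$. $\square$

*Proof of Lemma 4.1.* Start from the cover in Lemma 5.4, and apply Lemma 5.5 as long as $S\ge L^{312}$. There are at most $\log S_0\le L$ rounds, each removing $L^{313}$ admissible sets. The remaining vertices have an $S$-cover with $S<L^{312}$, and each of them lies in some set of that cover. In total, $V$ is covered by at most $L^{314}+L^{312}\le L^{315}$ admissible sets. $\square$

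## 6 Lower bound for summation

As in [CSV25], we embed a grid into the space of databases and label each grid point by a likely output. Their argument finds $d+1$ labels within distance $O(d)$ of one database. Concentration of measure reduces this distance to $O(\sqrt{d\log d})$.

We use two classical results.

- *Lebesgue's covering theorem* (see [HW41]). If finitely many closed sets cover $[0,n]^k$ and none meets two opposite faces, then some point lies in $k+1$ of them.
- *The bounded differences inequality* [McD89]. If a function of $k$ independent variables changes by at most 1 when one variable changes, then each of its one-sided deviations by $t$ from the mean has probability at most $e^{-2t^2/k}$.

**Theorem 6.1.** *Let $M\colon(\{0,1\}^d)^n\to\mathbb R^d$ be $(\varepsilon,\delta)$-DP and $(\alpha,\beta)$-accurate for summation, with $\alpha<n/2$ and $\beta<1$. Let $k\in[d]$ and $h=\sqrt{2k\ln(2k+2)}$, and suppose $\delta\le1/(h(k+1))$. Then*
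$$R(M)\ge(1-\beta)\big(\log(k+1)-\varepsilon h\log e-1\big).$$

Theorem 1.3 follows by taking $k=\min\{d,\lceil1/(\varepsilon^2\log(2/\varepsilon))\rceil\}$. For this choice, $\varepsilon h=O(1)$ and $h(k+1)\le4d^2$.

*Proof of Theorem 6.1.* We may assume $R(M)$ is finite. Put $K=2^{R(M)/(1-\beta)}$. On every database, some output with error at most $\alpha$ has probability at least $1/K$. Otherwise the accurate outputs alone would contribute more than $(1-\beta)\log K=R(M)$ to the entropy, contradicting Lemma 2.1.

For $v\in\{0,\dots,n\}^k$, let $x^{(v)}$ have ones in the first $v_j$ rows of column $j$ for each $j\le k$, and zeros elsewhere. Then $\operatorname{dist}(x^{(v)},x^{(v')})\le\|v-v'\|_1$. Label $v$ by an accurate output of $M(x^{(v)})$ that has probability at least $1/K$, and let $A_y$ be the class of grid points with label $y$. Since $\alpha<n/2$, no class meets two opposite faces.

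For $z\in[0,n]^k$, let $\nu_z$ be the distribution obtained by rounding the coordinates of $z$ to neighboring integers, independently and without bias. It depends continuously on $z$. Put $\gamma=1/(2k+2)$.

*Claim. For some $z$, there are $k+1$ disjoint sets, each a union of classes, and each of $\nu_z$-measure at least $\gamma$.*

Suppose first that for some $z$, every class has measure less than $\gamma$. Merge classes greedily into $k$ sets of measure in $[\gamma,2\gamma)$. The remaining classes have total measure greater than $1-2k\gamma\ge\gamma$, and they form the last set.

Otherwise, the closed sets $\{z:\nu_z(A_y)\ge\gamma\}$ cover $[0,n]^k$. If $z$ lies on a face, then $\nu_z$ is supported on that face. So none of these sets meets two opposite faces, and Lebesgue's theorem proves the claim.

Fix $z$ as in the claim, let $A$ be one of its $k+1$ sets, and let $D_A(v)$ be the $\ell_1$ distance from $v\sim\nu_z$ to $A$. Since $\Pr[D_A=0]\ge\gamma$, the bounded differences inequality gives $\mathbb ED_A\le h/2$. A second application gives $\Pr[D_A>h]\le\gamma$. As $(k+1)\gamma<1$, some grid point $v$ is within distance $h$ of $k+1$ different classes. Applying group privacy at $x^{(v)}$ to their labels,
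$$1\ge(k+1)\left(\frac{e^{-\varepsilon h}}K-h\delta\right)\ge\frac{(k+1)e^{-\varepsilon h}}K-1.$$
Hence $K\ge(k+1)e^{-\varepsilon h}/2$, as required. $\square$

**Remark 6.2.** Suppose, in addition, that $\delta=0$ and that the distribution of $M(x)$ depends only on $\mathrm{sum}(x)$. The claim with $k=d$ gives a unit cube that meets $d+1$ classes. Any two vertices of that cube are the sums of two adjacent databases. So $1\ge(d+1)e^{-\varepsilon}/K$, and
$$R(M)\ge(1-\beta)\big(\log(d+1)-\varepsilon\log e\big).$$
Any mechanism achieving Theorem 1.1 for constant $\varepsilon$, large $d$, and $n=d^5$ must therefore use more of the database than its sum.
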